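# OPTIMAL BATCH SIZE AND VARIANCE OF PARETO-CONSISTENT SAMPLE AVERAGE SCALARIZATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider stochastic optimization problems with $q\ge2$ expected objectives and simulation outputs in $[0,1]^q$. Averaging a nonlinear scalarization of individual replications can select a strictly dominated design, however large the sample. We ask how many replications must be scalarized together to exclude this for every output distribution, while still attaining any feasible reference point up to a tolerance $\varepsilon\le1/4$. The smallest fixed batch size is of order $\varepsilon^{-1/2}\log q$, and we find its exact leading term as $q\to\infty$. Weighted sums of powers need order $\varepsilon^{-1}\log q$. For batch sizes $m$ above a constant multiple of the minimum, we also determine the logarithm of the best worst-case relative variance, up to absolute constants. For fixed $q$, this variance is exponential in $(m\varepsilon^2)^{-1/3}$ when $m\varepsilon^2$ is small.

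## 1 INTRODUCTION

A simulation model usually reports several performance measures, and designs are compared through the expectations of these measures. This leads to the problem

$$\min_{x\in X}\ F(x)=(f_1(x),\dots,f_q(x))=E[F(x,\xi)]. \tag{1}$$

We assume that $F(x,\xi)\in[0,1]^q$ and place no other restriction on its distribution or on $X$. Inequalities between vectors, including strict ones, hold in every coordinate. A design $x$ is *weakly Pareto optimal* if no $x'$ has $F(x')<F(x)$. It is *Pareto optimal* if no $x'$ has $F(x')\le F(x)$ and $F(x')\ne F(x)$.

Weighted sums miss the nonconvex parts of a Pareto front. To reach them, Kim and Ryu (2011) take the scalarization $\phi(y;r)=-\prod_j(r_j-y_j)_+^2$ of Audet et al. (2008) and minimize the sample average

$$\frac1N\sum_{l=1}^N\phi(F(x,\xi_l);r). \tag{2}$$

This average converges to $E[\phi(F(x,\xi);r)]$. Contrary to their Proposition 3, the limit need not be $\phi(F(x);r)$. For example, take $r=(1,1)$ and three designs. Two have the deterministic outputs $(1/4,1/3)$ and $(1/3,1/4)$, and the third returns $(0,0)$ or $(1,1)$ with equal probability. The limits of (2) are $-1/4$, $-1/4$ and $-1/2$. The third design is selected, although both others strictly dominate it.

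One can instead apply $\phi$ to the sample mean. The objective is then no longer an average of independent terms, which is the structure behind unbiased gradient estimates and the standard theory of sample average approximation (SAA). We ask what is possible if this structure is kept, but each term may use $m$ replications:

$$\min_{x\in X}\ \frac1N\sum_{l=1}^N h\big(F(x,\xi_{l1}),\dots,F(x,\xi_{lm})\big). \tag{3}$$

Here the $\xi_{lk}$ are i.i.d., and $h$ is an arbitrary bounded Borel function, called a *kernel of order $m$*. For a law $\mu$ on $[0,1]^q$, let $\bar\mu$ be its mean. Let $H(\mu)$ and $\sigma^2(\mu)$ be the mean and variance of $h(Y_1,\dots,Y_m)$ when the $Y_k$ are i.i.d. with law $\mu$. The *limit problem* of (3) minimizes $H(\mu_x)$, where $\mu_x$ is the law of $F(x,\xi)$.

**Definition 1** A kernel is *Pareto consistent* if $\bar\mu<\bar\nu$ implies $H(\mu)<H(\nu)$. Equivalently, for every instance of (1), all solutions of the limit problem are weakly Pareto optimal.

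Fix a tolerance $0<\varepsilon\le1/4$. For a reference point $r\in[0,1]^q$, put

$$\mathcal G_r=\{y\in[0,1]^q:y\le r\},\qquad \mathcal B_r=\{y\in[0,1]^q:y_j\ge r_j+\varepsilon\text{ for some }j\}.$$

**Definition 2** A kernel *resolves* $r$ if $H(\mu)<H(\nu)$ whenever $\bar\mu\in\mathcal G_r$ and $\bar\nu\in\mathcal B_r$. Equivalently, in every instance where some design has $F(x)\le r$, all solutions $\hat x$ of the limit problem satisfy $F(\hat x)<r+\varepsilon\mathbf 1$. Let $m^*$ be the least $m$ such that each $r\in[0,1]^q$ is resolved by some Pareto consistent kernel of order $m$.

**Definition 3** The *relative variance* of a kernel that resolves $r$ is

$$V(h,r)=\sup_{\bar\mu\in\mathcal G_r,\ \bar\nu\in\mathcal B_r}\frac{\sigma^2(\mu)+\sigma^2(\nu)}{(H(\nu)-H(\mu))^2},$$

with value $0$ if $\mathcal B_r$ is empty. Let $V^*(m)=\sup_r\inf_hV(h,r)$, where $h$ ranges over the Pareto consistent kernels of order $m$ that resolve $r$.

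When designs are simulated independently, $V(h,r)$ is the number of batches at which the standard error of each such comparison drops to at most the difference being estimated.

The gap between an expected scalarization and a scalarized expectation is well known in multi-objective reinforcement learning. Roijers et al. (2013) illustrate it with a product. Multilevel estimators remove or reduce the bias for a given scalarization by using random batch sizes (Blanchet and Glynn 2015, Ganesh and Aggarwal 2026). With a fixed batch size, only polynomial functionals have unbiased estimators (Halmos 1946). Casalaina-Martin et al. (2017) use this fact to study losses that depend on several observations.

In deterministic optimization, the standard polynomial device for nonconvex fronts is a weighted sum of $p$th powers (Li 1996). Sufficient exponents are given by Goh and Yang (1998) and Neussel and Stein (2026). Helfrich et al. (2024) give tight approximation guarantees for many norm-based scalarizations. The construction closest to ours comes from complexity theory. Alman et al. (2016) use sums of Chebyshev polynomials of degree $O(\varepsilon^{-1/2}\log q)$ to represent a disjunction of $q$ thresholds with margin $\varepsilon$. Their polynomials oscillate, so they do not give Pareto consistent kernels. We know of no earlier lower bound over all monotone polynomials, and no earlier determination of the optimal variance.

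Write $L=\log q$. We prove that $m^*$ is of order $L/\sqrt\varepsilon$, and that

$$m^*=\frac{L+O(\log(2+L))}{\kappa},\qquad \kappa=\log\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\in[2\sqrt\varepsilon,\ 2.2\sqrt\varepsilon].$$

For $m$ at least a constant multiple of $L/\sqrt\varepsilon$, we prove that $\log(2+V^*(m))$ is of order

$$1+\min\left\{\Big(\frac{L^4}{m\varepsilon^2}\Big)^{1/3},\ \frac{L^2}{m\varepsilon^2}\right\}.$$

All these estimates are uniform in $q\ge2$ and $\varepsilon\le1/4$. The main contribution is the pair of lower bounds, which depend essentially on Pareto consistency. Without it, order $O(\log(1/\varepsilon))$ would suffice for fixed $q$, by the rational approximation method of Newman (1964) and Beigel et al. (1995).

Section 2 characterizes Pareto consistent kernels. Sections 3 and 4 determine the optimal batch size and variance, and Section 5 concludes. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the maximum norm, $e_j$ for the unit vectors, and $i$ for the imaginary unit.

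## 2 CONSISTENCY OF AVERAGED SCALARIZATIONS

The following characterization is in the spirit of Halmos (1946). For $m=1$ it is a version of the aggregation theorem of Harsanyi (1955).

**Theorem 1** A kernel of order $m$ is Pareto consistent if and only if $H(\mu)=P(\bar\mu)$ for all $\mu$, where

(i) $P$ is a nonconstant polynomial of total degree at most $m$, and

(ii) $P$ is nondecreasing in each coordinate on $[0,1]^q$.

Every such $P$ arises from a kernel of order $m$.

*Proof.* Let $h$ be Pareto consistent and let $\bar\mu\le\bar\nu$. For $0<t<1$, the laws $\mu_t=(1-t)\mu+t\delta_0$ and $\nu_t=(1-t)\nu+t\delta_{\mathbf 1}$ have strictly ordered means, so $H(\mu_t)<H(\nu_t)$. Both sides are polynomials in $t$, and hence $H(\mu)\le H(\nu)$. Thus $H(\mu)=P(\bar\mu)$ for a nondecreasing function $P$, and $P(0)<P(\mathbf 1)$.

For finitely many points $y^k$ of the cube and any probability vector $p$,

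$$P\Big(\sum_kp_ky^k\Big)=\sum_{k_1,\dots,k_m}p_{k_1}\cdots p_{k_m}\,h(y^{k_1},\dots,y^{k_m}). \tag{4}$$

Taking the vertices of the cube with product Bernoulli weights shows that $P$ is a polynomial. Taking $0,e_1,\dots,e_q$ shows that it agrees with a polynomial of degree at most $m$ on a full-dimensional simplex. This proves (i).

Conversely, suppose that $P$ satisfies (i) and (ii). If $y<y'$ and $P(y)=P(y')$, then $P$ is constant on a box with nonempty interior, which contradicts (i). This gives Pareto consistency. To obtain a kernel, replace each monomial $y_{j_1}\cdots y_{j_k}$ of $P$ by $Y_{1j_1}\cdots Y_{kj_k}$. □

In particular, the only Pareto consistent replacements for $\phi$ in (2) are weighted sums, up to an additive constant.

## 3 OPTIMAL BATCH SIZE

**Theorem 2** For all $q\ge2$ and $0<\varepsilon\le1/4$,

(a) $cL/\sqrt\varepsilon\le m^*\le CL/\sqrt\varepsilon$, and

(b) $|\kappa m^*-L|\le C\log(2+L)$.

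We first construct the kernels and then develop the lower bound.

### 3.1 A Convex Polynomial Scalarization

We follow the Chebyshev amplification idea of Alman et al. (2016). To obtain monotonicity and convexity without losing in the leading term of the degree, we integrate a power of the Fejér kernel twice.

**Proposition 3** There is a convex polynomial $g$ of degree $n\le(L+C\log(2+L))/\kappa$ that is nonnegative and strictly increasing on $[-(1-\varepsilon),\infty)$ and satisfies $g(\varepsilon)\ge2q\,g(0)>0$.

*Proof.* Let $T_d$ be the Chebyshev polynomial of degree $d$, and set

$$K(x)=\frac{T_d(x)-1}{d^2(x-1)},\qquad G(x)=\int_{-1}^x(x-v)K(v)^4\,dv,\qquad g(t)=G\Big(1+\frac{2t}{1-\varepsilon}\Big).$$

Then $g$ has degree $4d-2$ and the stated shape. Also $g(0)=G(1)$ and $g(\varepsilon)=G(\cosh\kappa)$. On $[-1,1)$ we have $0\le K(x)\le\min\{1,2/(d^2(1-x))\}$, so

$$G(1)\le\int_0^\infty v\,\min\{1,2/(d^2v)\}^4\,dv=4d^{-4}.$$

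Suppose that $\tau=d\kappa\ge2$, and put $\alpha=\kappa-1/d\in[1/d,\,1.1]$. Then

$$K(\cosh\alpha)=\frac{\sinh^2(d\alpha/2)}{d^2\sinh^2(\alpha/2)}\ge\frac{e^{\tau-1}}{16\tau^2},\qquad \cosh\kappa-\cosh\alpha\ge\frac{\sinh\alpha}{d}\ge d^{-2}.$$

Since $K$ is nondecreasing on $[1,\infty)$, we obtain $G(\cosh\kappa)\ge\frac12d^{-4}K(\cosh\alpha)^4$. Hence $g(\varepsilon)/g(0)\ge ce^{4\tau}\tau^{-8}$.

Take $d=\lceil(L+C_0\log(2+L))/(4\kappa)\rceil$ with a large absolute constant $C_0$. Then $2\le\tau\le C_0(2+L)$, and the ratio is at least $cq(2+L)^{C_0-8}C_0^{-8}\ge2q$. □

Given $r$, let $t_j(y)=y-r_j$ if $r_j\le1-\varepsilon$, and let $t_j(y)=(1-\varepsilon)(y-1)$ otherwise. In both cases $t_j\ge-(1-\varepsilon)$ on $[0,1]$. The polynomial $P_r(y)=\sum_jg(t_j(y_j))$ is convex and strictly increasing in each coordinate on the cube. It satisfies

$$P_r\le q\,g(0)\ \text{ on }\mathcal G_r,\qquad P_r\ge2q\,g(0)\ \text{ on }\mathcal B_r. \tag{5}$$

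Write $g(t_j(y))=\sum_kb_{jk}y^k$, and let $S_k$ be the $k$th elementary symmetric polynomial. For $m\ge n$, the U-statistic

$$h_r(Y_1,\dots,Y_m)=\sum_{j=1}^q\sum_{k=0}^nb_{jk}\binom mk^{-1}S_k(Y_{1j},\dots,Y_{mj}) \tag{6}$$

has mean $P_r(\bar\mu)$. It is therefore Pareto consistent and resolves $r$.

Suppose that $X$ is compact and $F(\cdot,\xi)$ is continuous. The uniform law of large numbers (Shapiro 2003, Proposition 7) then applies to (3) with this kernel. With probability 1, every accumulation point of its solutions as $N\to\infty$ minimizes $P_r\circ F$, and so is Pareto optimal.

### 3.2 Monotone Polynomials Near a Corner

We use two classical estimates, Bernstein's lemma and the two-constant theorem (Ransford 1995), in the following forms.

**Lemma 4** Let $\psi$ be a polynomial in one complex variable.

(a) Suppose that $\deg\psi\le n$ and $|\psi|\le A$ on a real interval of length $\ell$. If $z$ is within distance $\delta$ of that interval, then
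$$|\psi(z)|\le A\exp\big(n\operatorname{arccosh}(1+2\delta/\ell)\big)\le A\exp\big(2n\sqrt{\delta/\ell}\big).$$

(b) Suppose that $|\psi|\le B$ on $|z|\le\rho$ and $|\psi|\le A$ on $[-\rho,0]$, where $0<A\le B$. For $0\le t\le\rho$,
$$|\psi(t)|\le A^{1-\omega}B^\omega,\qquad \omega=\tfrac4\pi\arctan\sqrt{t/\rho}.$$

*Proof.* For (a), rescale the interval to $[-1,1]$ and write $z=\cosh w$ with $\operatorname{Re}w\ge0$. Bernstein's lemma gives $|\psi(z)|\le Ae^{n\operatorname{Re}w}$, and $2\cosh\operatorname{Re}w=|z-1|+|z+1|\le2+2\delta$. For (b), the harmonic measure of the circle in the disc slit along $[-\rho,0]$ is $\frac4\pi\operatorname{Re}\arctan\sqrt{z/\rho}$. □

Let $1/2\le a\le1-\varepsilon$ and $r=a\mathbf 1$. For the rest of this subsection, $P$ is the polynomial of a Pareto consistent kernel of order $m$ such that

$$P(a\mathbf 1)\le P((a+\varepsilon)e_j),\qquad j=1,\dots,q. \tag{7}$$

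Condition (7) holds whenever the kernel resolves $r$. Put

$$\Delta=P(r+\varepsilon\mathbf 1)-P(r)>0,\qquad Q(u)=\frac{P(r+\varepsilon u)-P(r)}{\Delta},\qquad R_0=\frac{1-a}{\varepsilon}.$$

On the cube $[-a/\varepsilon,R_0]^q$, which contains $[-R_0,R_0]^q$, the polynomial $Q$ is nondecreasing and

$$Q(0)=0,\qquad Q(\mathbf 1)=1,\qquad Q(u)\ge0\ \text{ if }\max_ju_j\ge1. \tag{8}$$

Let $M(R)=\max\{|Q(z)|:z\in\mathbb C^q,\ \|z\|\le R\}$. The next lemma is the central step. It shows that the corner in (8) forces a square-root relation between the sizes of $Q$ at different scales, with no dependence on $q$.

**Lemma 5** If $2\le R\le R_0$, then $\log M(2)\le51R^{-1/2}\log M(R)$.

*Proof.* Put $\lambda=R^{-1/2}\log M(R)\ge0$. The claim is immediate for $R\le4$, so let $R>4$. We use the principal square root, for which $\operatorname{Re}\sqrt\zeta=\sqrt{(|\zeta|+\operatorname{Re}\zeta)/2}$.

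*Step 1 (real points with a coordinate at least 1).* Let $1\le t\le R$. The polynomial $z\mapsto Q(1,1+z,\dots,1+z)$ is bounded by $M(R)$ on $|z|\le R-1$. By (8) and monotonicity, it takes values in $[0,1]$ on $[-(R-1),0]$. Apply Lemma 4(b) at $z=t-1$, where $\omega\le2\sqrt{t/R}$, to obtain $Q(1,t,\dots,t)\le M(R)^\omega$.

It follows that $z\mapsto Q(1+z,t,\dots,t)$ takes values in $[0,M(R)^\omega]$ on the same segment. A second application gives $Q(t\mathbf 1)\le M(R)^{2\omega}\le e^{4\lambda\sqrt t}$. By monotonicity,

$$0\le Q(u)\le e^{4\lambda\sqrt{\|u\|}}\qquad\text{for real }u\text{ with }\|u\|\le R,\ \max_ju_j\ge1. \tag{9}$$

*Step 2 (all real points).* We show that

$$\log|Q(u)|\le16\lambda\sqrt{1+\|u\|}\qquad\text{for real }u\text{ with }\|u\|\le R. \tag{10}$$

Put $\rho=1+\|u\|$. If $\rho\ge R/2$, then (10) follows from $\log M(R)=\lambda\sqrt R$. Otherwise, consider $\psi(z)=Q(u+z(e_1-e_2))$ on the domain

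$$D=\{|z|<R/2\}\setminus\{z\in\mathbb R:|z|\ge\rho\}.$$

On either slit, the argument of $Q$ has a coordinate at least 1 and norm at most $2|z|$. So (9) gives $\log|\psi(z)|\le4\lambda\sqrt{2|z|}$ there. The same bound holds on the circle, where $\log M(R)=\lambda\sqrt{2|z|}$.

The function $w(z)=\operatorname{Re}\sqrt{\rho+z}+\operatorname{Re}\sqrt{\rho-z}$ is harmonic in $D$, continuous on its closure, and at least $\sqrt{|z|/2}$. Since $\log|\psi|$ is subharmonic, the maximum principle gives $\log|\psi(0)|\le8\lambda w(0)=16\lambda\sqrt\rho$.

*Step 3 (complex points).* Let $u,v$ be real with $\|u\|,\|v\|\le2$. Consider $\psi(z)=Q(u+zv/2)$ on the upper half of the disc $|z|\le R/2$. By (10) on the diameter and the definition of $\lambda$ on the arc, the boundary values satisfy

$$\log|\psi(z)|\le16\lambda\sqrt{3+|z|}\le16\sqrt2\,\lambda\operatorname{Re}\sqrt{3-iz}.$$

The last expression is harmonic on the half disc. The maximum principle at $z=2i$ gives $\log|Q(u+iv)|\le16\sqrt{10}\,\lambda\le51\lambda$. □

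The number of objectives enters through symmetrization and Markov's inequality, as in Nisan and Szegedy (1994). Put $\theta=\min_jQ(e_j)$.

**Lemma 6** We have $M(2)\ge2$ and $q\theta\le\min\{2m^2,\ 234\log^2M(2)\}$.

*Proof.* The first claim is the Schwarz lemma applied to $z\mapsto Q(z\mathbf 1)$.

Let $Z$ have independent Bernoulli$(p)$ coordinates, and set $\beta(p)=E[Q(Z)]$. This polynomial has degree at most $m$ and maps $[0,1]$ into $[0,1]$. Moreover $\beta'(0)=\sum_jQ(e_j)\ge q\theta$. Markov's inequality states that $\max|\psi'|\le2k^2\max|\psi|$ on $[0,1]$ when $\deg\psi\le k$. Hence $q\theta\le2m^2$.

Now let $Q_k$ be the homogeneous part of $Q$ of degree $k$, and let $\beta_k(p)=E[Q_k(Z)]$. Put $b=\lceil\log_2M(2)\rceil$, so that $1\le b\le3\log M(2)$. We have $\deg\beta_k\le k$, and Cauchy's estimate gives $|\beta_k|\le M(2)2^{-k}\le2^{b-k}$ on $[0,1]$. Thus $\sum_{k\le b}\beta_k$ is bounded by 2 there. Applying Markov's inequality to this sum and to each remaining term gives

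$$\beta'(0)\le4b^2+2\sum_{k\ge1}(b+k)^22^{-k}\le26b^2\le234\log^2M(2).\qquad\square$$

Choose $j$ with $Q(e_j)=\theta$, and define $\chi(z)=Q(e_j+z(\mathbf 1-e_j))$. By (8) and monotonicity,

$$0\le\chi\le\theta\ \text{ on }[-a/\varepsilon,0],\qquad\chi(0)=\theta,\qquad\chi(1)=1. \tag{11}$$

Since $\chi$ is a nonzero polynomial, $0<\theta\le1$.

**Proposition 7** There is an absolute constant $c_0\in(0,1]$ such that, whenever $R_0\ge2$,

(a) $\log M(R)\ge c_0L\sqrt R$ for $2\le R\le R_0$, and

(b) $\log M(R_0)\le9m$.

*Proof.* For (a), let $\lambda=R^{-1/2}\log M(R)$. Lemmas 5 and 6 give $\lambda\ge(\log2)/51$ and $q\theta\le C\lambda^2$. Apply Lemma 4(b) to $\chi$ with $\rho=R$ and $t=1$. This yields $1\le\theta^{1-\omega}M(R)^\omega$ with $\omega\le\min\{4/5,\,2R^{-1/2}\}$, so $\log(1/\theta)\le10\lambda$. Therefore $q\le C\lambda^2e^{10\lambda}$. As $\lambda$ is bounded below, $L\le C\lambda$.

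For (b), apply Lemma 4(a) on $[-R_0,1]$, first to $Q(1,z,\dots,z)$ and then to $Q(z,R_0,\dots,R_0)$. As in Step 1 above, we obtain $Q(R_0\mathbf 1)\le e^{4m}$. Hence $0\le Q\le e^{4m}$ on $[0,R_0]^q$.

Let $u^0=R_0\mathbf 1/2$, and let $u$ be real with $\|u\|\le2R_0$. The polynomial $z\mapsto Q(u^0+z(u-u^0)/5)$ is bounded by $e^{4m}$ on $[-1,1]$. Lemma 4(a) at $z=5$ gives $|Q(u)|\le e^{7m}$. Finally, for real $u,v$ of norm at most $R_0$, Lemma 4(a) applied to $Q(u+zv)$ at $z=i$ gives $|Q(u+iv)|\le e^{9m}$. □

### 3.3 Proof of Theorem 2

Both upper bounds follow from Section 3.1. For the lower bound in (a), take $a=1/2$. Then $R_0=1/(2\varepsilon)\ge2$, and Proposition 7 gives $9m\ge c_0L/\sqrt{2\varepsilon}$.

For the lower bound in (b), we may assume that $L\ge2$ and $m\kappa\le L$. Then $m\le L/(2\sqrt\varepsilon)$. By (11) and Lemma 4(a),

$$\log(1/\theta)\le m\operatorname{arccosh}(1+2\varepsilon/a)\le m\kappa\sqrt{(1-\varepsilon)/a}. \tag{12}$$

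The second inequality uses $\operatorname{arccosh}(1+2x)=2\operatorname{arsinh}\sqrt x$ and the concavity of $\operatorname{arsinh}$ on $[0,\infty)$.

If $\varepsilon\ge1/(2L)$, take $a=1-\varepsilon$. Lemma 6 gives $q\theta\le2m^2\le L^3$, and (12) gives $m\kappa\ge L-3\log L$.

If $\varepsilon<1/(2L)$, take $a=1-1/L$, so that $R_0=1/(L\varepsilon)>2$. Lemma 5 and Proposition 7(b) give $\log M(2)\le Cm\sqrt{L\varepsilon}\le CL^{3/2}$. Thus $q\theta\le CL^3$ by Lemma 6, and (12) gives

$$m\kappa\ge(1-1/L)\log(1/\theta)\ge L-3\log L-C.\qquad\square$$

The lower bounds use only Pareto consistency and (7). They therefore apply to a single deterministic instance, whose $q+1$ objective vectors are $a\mathbf 1$ and the $(a+\varepsilon)e_j$. All these designs are Pareto optimal. Below the stated bounds, no Pareto consistent kernel selects the first, even if the kernel is chosen with knowledge of the instance.

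The same instance separates $P_r$ from weighted sums of powers. If $P$ has nonnegative coefficients and $P(0)=0$, then $\sum_jP((a+\varepsilon)e_j)\le(1+\varepsilon/a)^mP(a\mathbf 1)$. Condition (7) then forces $m\ge aL/\varepsilon$.

## 4 TRADE-OFF BETWEEN BATCH SIZE AND VARIANCE

The link between variance and Proposition 7 is a complex version of the change-of-measure bound of Chapman and Robbins (1951).

**Lemma 8** Let $P$ be the polynomial of a Pareto consistent kernel of order $m$. For every $y\in[1/4,3/4]^q$ and $z\in\mathbb C^q$, there is a law $\mu$ on $[0,1]^q$ with mean $y$ such that

$$|P(y+z)-P(y)|\le\sigma(\mu)\exp(32m\|z\|^2).$$

*Proof.* Write $z=u+iv$, and assume that $\rho=\|z\|>0$. Let the pair $(Y,W)$ take each of the four values

$$\big(y\pm u/(4\rho),\ 1\pm8\rho\big),\qquad\big(y\pm v/(4\rho),\ 1\pm8i\rho\big)$$

with probability $1/4$, and let $\mu$ be the law of $Y$. Then $E[Y]=y$, $E[W]=1$, $E[WY]=y+z$ and $E|W|^2=1+64\rho^2$.

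Both sides of (4) are polynomials in $p$, so (4) extends to complex weights with sum 1. For independent copies $(Y_k,W_k)$, it gives

$$P(y+z)-P(y)=E\big[(h(Y_1,\dots,Y_m)-H(\mu))\,W_1\cdots W_m\big].$$

By the Cauchy–Schwarz inequality, the modulus is at most $\sigma(\mu)(1+64\rho^2)^{m/2}$. □

**Theorem 9** There is an absolute constant $C_1$ with the following property. Suppose that

(i) $q\ge2$ and $0<\varepsilon\le1/4$, and

(ii) $m\ge C_1L/\sqrt\varepsilon$.

Put $s=m\varepsilon^2$ and $\Gamma=1+\min\{(L^4/s)^{1/3},\,L^2/s\}$. Then

$$c\,\Gamma\le\log(2+V^*(m))\le C\,\Gamma.$$

*Proof.* Choose $C_1\ge1$ so that (ii) implies $m\ge n$, with $n$ as in Proposition 3.

*Step 1 (upper bound for $s\le2L$).* Use the kernel (6), and let $\mu$ have mean $y$. Let $U_j$ be the $j$th inner sum in (6). It is the unique symmetric multiaffine function of $m$ variables that equals $g\circ t_j$ on the diagonal. If $\gamma_k$ are the Taylor coefficients of $g\circ t_j$ at $y_j$, uniqueness gives

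$$U_j=\sum_{k=0}^n\gamma_k\binom mk^{-1}S_k(Y_{1j}-y_j,\dots,Y_{mj}-y_j).$$

These terms are orthogonal (Hoeffding 1948), and each $Y_{kj}$ has variance at most $1/4$. Hence

$$\operatorname{Var}U_j\le\sum_{k=1}^n\gamma_k^2\binom mk^{-1}4^{-k}. \tag{13}$$

Put $t^+=\max\{t_j(y_j),0\}$ and $A_j=g(t^+)$. The interval $[-(1-\varepsilon),t^+]$ contains $t_j(y_j)$ and has length at least $3/4$, and $0\le g\le A_j$ on it. Since $t_j$ has slope at most 1, Lemma 4(a) gives $|g(t_j(y_j+z))|\le A_je^{3n\sqrt{|z|}}$.

Apply Cauchy's estimate to $\gamma_k$ on the circle of radius $\sqrt{k/m}$, and use $\binom mk\ge(m/k)^k$. Then (13) becomes

$$\operatorname{Var}U_j\le A_j^2\sum_{k\ge1}4^{-k}e^{6n(k/m)^{1/4}}\le A_j^2\Lambda,\qquad\Lambda=\exp\big(C(n^4/m)^{1/3}\big).$$

The last step uses Young's inequality in the form $6n(k/m)^{1/4}\le k\log2+C(n^4/m)^{1/3}$. Thus $\sigma(\mu)\le\sqrt\Lambda\sum_jA_j$, whatever the dependence between the coordinates.

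For $y\in\mathcal G_r$, we have $\sum_jA_j=qg(0)$. For $y\in\mathcal B_r$, (5) gives

$$\sum_jA_j\le P_r(y)+qg(0)\le3\big(P_r(y)-qg(0)\big).$$

In Definition 3, the difference $H(\nu)-H(\mu)$ is at least $P_r(\bar\nu)-qg(0)\ge qg(0)$. Therefore $V(h_r,r)\le10\Lambda$. Finally, $n^4/m\le CL^4/s$, and $(L^4/s)^{1/3}\le C\Gamma$ when $s\le2L$.

*Step 2 (upper bound for $s>2L$).* Replace $g$ by $(2+t)^n$, now with $n=\lceil6L/\varepsilon\rceil$. We have $n\le8L/\varepsilon\le m$ and $(1+\varepsilon/2)^n\ge2q$, so (5) still holds. In (13) we have $0\le\gamma_k\le\binom nkA_j$. Using $\binom nk/\binom mk\le(n/m)^k$, we obtain

$$\operatorname{Var}U_j\le A_j^2\big(1+n/(4m)\big)^n\le A_j^2\exp(CL^2/s).$$

The argument of Step 1 gives $V(h_r,r)\le10\exp(CL^2/s)\le10e^{C\Gamma}$.

*Step 3 (lower bound for $s\le c_0L/200$).* Take $r=\frac12\mathbf 1$. Let $h$ be any Pareto consistent kernel of order $m$ that resolves $r$, with $V=V(h,r)<\infty$. We use the notation of Section 3.2 with $a=1/2$. The term 1 in $\Gamma$ is covered by $\log(2+V)\ge\log2$.

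Taking $\nu=\delta_{r+\varepsilon\mathbf 1}$ in Definition 3 shows that $\sigma(\mu)\le\sqrt V\Delta$ for every $\mu$ with mean $r$. Lemma 8 then gives

$$\log M(R)\le\tfrac12\log V+32sR^2\qquad\text{for all }R>0. \tag{14}$$

Choose $R=(c_0L/(64s))^{2/3}$, so that $32sR^2=\frac12c_0L\sqrt R$. The assumed upper bound on $s$ gives $R\ge2$. Condition (ii) gives $s\ge L\varepsilon^{3/2}$, and hence $R\le1/(16\varepsilon)\le R_0$. Proposition 7(a) and (14) now yield

$$\log V\ge c_0L\sqrt R\ge c\,(L^4/s)^{1/3}.$$

*Step 4 (lower bound for $s>c_0L/200$).* Keep the setting of Step 3, and put $\eta=\log(2+V)$. It suffices to prove $\eta\ge cL^2/s$. This is immediate if $q$ is below a fixed constant or if $s\ge L^2$, because $L^2/s$ is then bounded. It is also immediate if $\eta\ge s$, because $s\ge cL^2/s$. So assume that $q$ is large and $\eta<s<L^2$.

By (14), $\log M(2)\le129L^2$. Lemma 6 gives $q\theta\le CL^4$, and hence $\log(1/\theta)\ge L/2$.

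For $0\le t\le1$, the point $y(t)=r+\varepsilon(e_j+t(\mathbf 1-e_j))$ lies in $\mathcal B_r\cap[1/2,3/4]^q$, where $j$ is the index in the definition of $\chi$. Taking $\mu=\delta_r$ in Definition 3 shows that $\sigma(\nu)\le\sqrt V\Delta\chi(t)$ for every $\nu$ with mean $y(t)$. By Lemma 8,

$$\chi(t+\delta)\le\chi(t)\big(1+\sqrt Ve^{32s\delta^2}\big)\le\chi(t)\,e^{\eta+32s\delta^2}.$$

Pass from $\chi(0)=\theta$ to $\chi(1)=1$ in $J=\lceil\sqrt{s/\eta}\,\rceil$ equal steps. This gives

$$L/2\le\log(1/\theta)\le J\eta+32s/J\le34\sqrt{s\eta},$$

and so $\eta\ge cL^2/s$. □

Two consequences hold within the range (ii). First, for fixed $q$, the relative variance $V^*(m)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $m$ is at least of order $\varepsilon^{-2}/\log^3(1/\varepsilon)$.

Second, measure the simulation effort per design by $m(2+V^*(m))$. The inequalities $e^x\ge x$ and $e^x\ge x^3/6$ show that this effort is always at least $cL^2/\varepsilon^2$. That order is attained when $m$ is itself of order $L^2/\varepsilon^2$. By this measure, dividing the effort into many small batches saves at most a constant factor.

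## 5 CONCLUSION

For bounded outputs with otherwise arbitrary distributions, an average of scalarized single replications is Pareto consistent only if the scalarization is a weighted sum. Batches of order $\varepsilon^{-1/2}\log q$ are necessary and sufficient to combine consistency with tolerance $\varepsilon$ at every reference point. A separable convex polynomial attains this order, and also the leading term as $q\to\infty$. Small batches carry an exponential cost in worst-case variance, whose exponent Theorem 9 determines up to constants.

Our lower bounds concern fixed batch sizes and variance. They do not cover random batch sizes, restricted families of output distributions, or the probability of an incorrect selection. Each of these is a natural subject for further work.
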